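# The Third-Largest Boundary: Offline Pricing with Censored Data When Price Sensitivity May Fluctuate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bu, Simchi-Levi and Wang (2023) showed how to price from censored offline sales when demand is linear in price and its slope is the same every day. We determine how far this assumption can be relaxed in two directions. The data still come from their model, with continuous base demand, an interior optimal price and occasional stock-outs. The price, however, must be near-optimal for every distribution of daily demand curves that explains the sales.

If the daily curves are lines with random slopes, the observable boundary falls from the largest censoring level to a concave envelope capped at the third largest. This gives an exact identifiability condition, which extends to covariates in general position. Strictly below the boundary, certifying a loss of $\varepsilon$ with confidence $1-\delta$ takes $\Theta(\varepsilon^{-2}\log(1/\delta))$ samples, provided the optimal price is not a historical price.

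If the daily curves may be convex parabolas of arbitrarily small curvature, the best choice of $K$ historical prices leaves a loss of $\Theta(K^{-2})$, in the worst case over a range of inventory levels on which the optimal price varies. This holds however small the fixed stock-out probability is. Without censoring, and with finite variance, three prices leave no loss.

*Key words:* price optimization, demand censoring, random coefficients, identifiability, lower bounds

## 1. Introduction

Sales records describe demand at the prices that were tried, up to the stock that was available. Choosing a new price requires a model that connects these records. Bu et al. (2023) use $D(p)=\xi-bp$, where the base demand $\xi$ is random and the sensitivity $b$ is constant. A historical price $p_i$ with inventory $y_i$ then reveals the distribution of $\xi$ below the *censoring level* $\lambda_i=y_i+bp_i$. Their identifiability condition depends on the historical pairs only through the *observable boundary* $\lambda=\max_i\lambda_i$.

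A retailer charges one price per day, so she never sees the slope of a single day's demand curve. The following example shows why this matters.

**Example 1.** Let $\zeta$ be uniform on $[-20,20]$. For $p\in[20,80]$, compare
$$D^0(p)=100-p+\zeta,\qquad D^1(p)=100-p+\zeta\,\frac{50-p}{30}.$$
The two models have the same demand distribution at price 20 and at price 80. With 50 units to sell, the optimal price under $D^0$ is about 57.9. Under $D^1$ it is 50.

### 1.1. Model Overview and Research Question

We consider the case most favorable to the constant-sensitivity model, in which the data are generated by it. The retailer does not know this. She allows every distribution of daily demand curves, within a given family, that produces the same sales. We ask two questions:

1. When do the sales still determine an optimal price?
2. How many samples, and how many distinct prices, does she need to establish that a price is near-optimal?

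### 1.2. Key Challenges

Without censoring, moments answer the first question. For random lines, the variance of demand is a quadratic in price. If it takes the same value at three prices, the slope is deterministic.

Censoring hides every moment. A discrepancy between two models can also be passed upward, from one demand level to the next, until it is concealed by the stock-outs. We must determine exactly when this is possible. For the lower bounds, we also need perturbations that are invisible at arbitrarily placed prices and still move the optimal price by a controlled amount.

### 1.3. Main Results and Contributions

Throughout, base demand has a positive density over the relevant range, stock-outs have positive probability, and the optimal price $p^*$ is interior (Assumption 1). With $y$ units to sell, the criterion of Bu et al. then reads $y+bp^*\le\lambda$.

**The exact boundary for random slopes.** The criterion becomes $y+bp^*\le\Lambda(p^*)$, where $\Lambda$ is a concave envelope of the censoring levels, capped at the third largest (Theorem 1). Two prices never suffice, and extra stock at the two least censored prices does not move the boundary. With covariates in general position, the cap is the highest level at which some design point is still surrounded by others.

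**The sample complexity of certification.** We give an algorithm that reports a price and a bound on its loss, valid for every distribution of lines. Strictly below $\Lambda$, the bound reaches $\varepsilon$ after $O(\varepsilon^{-2}\log(1/\delta))$ samples (Theorem 2). This is the order that Bu et al. obtain by assuming a constant slope. If $p^*$ is not a historical price, no valid procedure has a better order, even one tailored to the instance (Theorem 3).

**A lower bound for curved demand.** Suppose daily curves may be slightly convex parabolas, and the data must serve a range of inventory levels with different optimal prices. A loss of $\varepsilon$ then requires $\Theta(\varepsilon^{-1/2})$ distinct prices, even with unlimited samples (Theorem 4). Three prices suffice if either the curvature or the censoring is removed, the latter under finite variance.

### 1.4. Related Literature

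The ambiguity set and the minimax loss that we use are adapted from Bu et al. (2023), who list covariates and other demand families as open directions. Hssaine and Sinclair (2024) carry their framework to the newsvendor problem and prove nearly matching bounds. Kumar and Mouchtaki (2026) compute the exact worst-case regret of newsvendor policies under censoring. Chen et al. (2026) allow stocking decisions to depend on unrecorded demand information. These inventory models have no price response to extrapolate.

Allouah et al. (2021) and Bian et al. (2024) study pricing when demand at untried prices is only partially identified. Xu et al. (2025) and Zhang et al. (2026) study censored pricing online, where new prices can be tested. To our knowledge, neither the boundary $\Lambda$ nor the separation in Theorem 4 has appeared before.

Random-coefficient regression is studied by Beran and Hall (1992) and Hoderlein et al. (2010). Heckman et al. (1997) explain why two marginal distributions do not determine the heterogeneity of an effect, which is the point of Example 1. Hermann and Holzmann (2021) identify the means and covariances of random coefficients from three values per regressor, with uncensored outcomes.

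Two of our tools have earlier sources. The equality case of Lemma 1 is closely related to characterizations of comonotonicity through the distribution of a sum (Cheung 2010) or its tail (Nam et al. 2011). Functions with finitely many vanishing projections are the "ghosts" of tomography (Smith et al. 1977), and Logan (1975) showed that $K$ projections correspond to frequencies of order $K$. We prove the quantitative versions that we need.

### 1.5. Structure and Notations

Section 2 gives the model. Sections 3, 4 and 5 treat identifiability, certification and curved demand, and Section 6 concludes. Proofs are in the Appendix.

We write $t^+=\max\{t,0\}$ and $|\cdot|$ for the Euclidean norm or the length of an interval. Positive constants $c,C$ may change from line to line. They may depend on the fixed instance, but not on sample sizes, accuracies or confidence levels.

## 2. Model Formulation

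A selling condition is a point $x$ of a polytope $\mathcal X\subset\mathbb R^d$. Its first coordinate is the price, and any others are covariates. The setting of Bu et al. is $d=1$.

A day's demand curve is $D(x)=\xi-\beta\cdot x$. It is *admissible* if $D\ge0$ on $\mathcal X$ and $\beta$ lies in a known compact box $B$, whose first side is $[\underline b,\overline b]\subset(0,\infty)$. Let $\mathcal M$ be the set of all probability distributions on admissible curves. In particular, $\xi$ and $\beta$ may be dependent.

The retailer has $y>0$ units and chooses $p\in[\underline p,\overline p]\subset(0,\infty)$. With the current covariates fixed, this gives a condition $x(p)\in\mathcal X$. For $\mu\in\mathcal M$, define
$$R_\mu(p)=p\,\mathbb E_\mu\big[\min\{D(x(p)),y\}\big],\qquad \ell_\mu(p)=\max_{p'\in[\underline p,\overline p]}R_\mu(p')-R_\mu(p).$$

### 2.1. Offline Data with Censored Demand

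For each of $K$ pairs $(x_i,y_i)$, the retailer has $N$ observations of $\min\{D(x_i),y_i\}$, all independent. We write $p_i$ for the price in $x_i$. The points $x_i\in\mathcal X$ are in *general position*: any $d+1$ or fewer are affinely independent. For $d=1$, this only says that the prices are distinct.

The data come from a distribution $\mu_0$ under which $\beta$ equals a constant $b$ in the interior of $B$, and $\xi$ has c.d.f. $F$. Set $\lambda_i=y_i+b\cdot x_i$ and $\lambda=\max_i\lambda_i$.

**Assumption 1.**

(i) *$F$ has a bounded density $f$. It vanishes below some $\underline\xi\ge\max_{x\in\mathcal X}b\cdot x$, and is continuous and positive on an interval $(\underline\xi,\overline\xi)$.*

(ii) *$\underline\xi<\lambda_i<\overline\xi$ for every $i$.*

(iii) *$R_{\mu_0}$ has a maximizer $p^*\in(\underline p,\overline p)$. With $x^*:=x(p^*)$, the level $z^*:=y+b\cdot x^*$ is below $\overline\xi$.*

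### 2.2. Normalized Curves

For the analysis, we represent a curve $D$ by
$$L(x)=D(x)+b\cdot x,$$
whose gradient is $\sigma=b-\beta$. Under $\mu_0$, every curve is *flat*: $L\equiv\xi$. We identify a number with the flat curve at that height, and a density on $\mathbb R$ with a measure on flat curves.

The *marginal at $x$* of a measure on curves is its image under $L\mapsto L(x)$. The sales distribution at pair $i$ carries the same information as the marginal at $x_i$ below $\lambda_i$.

## 3. Identifiability under Fluctuating Price Sensitivity

### 3.1. Ambiguity Set and Observable Boundary

For $\eta\ge0$, let
$$\mathcal F_\eta=\big\{\mu\in\mathcal M:\ |\mu\{L(x_i)\le z\}-F(z)|\le\eta\ \text{ for all } i \text{ and all } z<\lambda_i\big\}.$$
The *ambiguity set* $\mathcal F=\mathcal F_0$ consists of the distributions that reproduce the sales exactly. The *minimax revenue loss* is
$$\Delta=\min_p\sup_{\mu\in\mathcal F}\ell_\mu(p).$$
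We call the problem *identifiable* if $\Delta=0$. Otherwise, every price has worst-case loss at least $\Delta$, whatever the sample size.

Let $\lambda^\dagger$ be the largest $z$ such that some point of $\{x_i:\lambda_i\ge z\}$ is interior to the convex hull of that set. For $d=1$, this is the third largest of $\lambda_1,\dots,\lambda_K$, counted with multiplicity. Put $\tilde\lambda_i=\min\{\lambda_i,\lambda^\dagger\}$ and
$$\Lambda(x)=\min\big\{L(x):\ L\text{ admissible},\ L(x_i)\ge\tilde\lambda_i\text{ for all }i\big\}.\tag{1}$$
If no such $z$ exists, set $\lambda^\dagger=-\infty$ and $\Lambda\equiv-\infty$.

Problem (1) is a linear program. Its value is concave in $x$ and at most $\lambda^\dagger$, since the flat curve $\lambda^\dagger$ is feasible. It equals $\lambda^\dagger$ on the convex hull of $\{x_i:\lambda_i\ge\lambda^\dagger\}$.

The next lemma shows that few sloped curves can pass below the capped levels. Define
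$$m_i(L)=\min\{L(x_k):\lambda_k\ge\tilde\lambda_i\},$$
and note that $m_i(L)\le L(x_i)$.

**Lemma 1 (Rigidity).** *Suppose Assumption 1 holds and $\lambda^\dagger>-\infty$. There are $r,C>0$ such that*
$$\mu\{|\sigma|\ge h,\ m_i(L)\in I\}\le C\eta\,\frac{|I|+h}{h^2}$$
*for all $\eta\ge0$, $\mu\in\mathcal F_\eta$, $h>0$, indices $i$, and bounded intervals $I\subset(-\infty,\tilde\lambda_i-rh]$.*

**Proposition 1.** *Under the conditions of Lemma 1, every $\mu\in\mathcal F$ is the sum of two measures: the restriction of $\mu_0$ to $\{\xi<\lambda^\dagger\}$, and a measure on curves that satisfy $L\ge\Lambda$ on $\mathcal X$.*

### 3.2. Necessary and Sufficient Condition

**Theorem 1 (Exact condition for identifiability).** *Under Assumption 1, with design points in general position, the problem is identifiable if and only if*
$$z^*\le\Lambda(x^*).$$

Sufficiency follows from Proposition 1, because the curves that remain ambiguous all sell out at $p^*$.

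For necessity, consider the design points that remain uncensored above $\lambda^\dagger$. Each is a vertex of their convex hull, so some slightly tilted curve is lowest there. Adding such a curve repairs a discrepancy at that point and creates new discrepancies only at higher levels. After finitely many repairs, all discrepancies are censored.

**Corollary 1.** *Under the conditions of Theorem 1:*

(i) *If $d=1$ and $K\le2$, the problem is unidentifiable.*

(ii) *If $d=1$, $K\ge3$, and $p^*$ lies between two of the three prices with the highest censoring levels, the problem is identifiable exactly when $y+bp^*$ is at most the third-largest level.*

(iii) *For any $d$ and $K$, the problem is unidentifiable if every $x_i$ is a vertex of the convex hull of the design.*

These statements hold however narrow the box $B$ is. Part (ii) also has a direct reading in terms of service levels. The retailer needs three historical prices at which stock-outs were no more likely than they will be at the optimal price.

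## 4. Finite-Sample Certification

### 4.1. Algorithm Description

A *procedure*, possibly randomized, maps the data to a price $\hat p$ and a bound $\hat U$. It is *$\delta$-valid* if
$$\mathbb P_\mu\big[\ell_\mu(\hat p)\le\hat U\big]\ge1-\delta\qquad\text{for every }\mu\in\mathcal M.$$
Validity is required whether or not the sensitivity is constant. We ask how small $\hat U$ can be when the data come from $\mu_0$.

> **Algorithm 1: Pricing with a Certificate**
>
> **Step 1.** Set $\eta_N=\sqrt{\log(2K/\delta)/(2N)}$. Let $\mathcal C$ contain every $\mu\in\mathcal M$ whose $K$ sales c.d.f.s are uniformly within $\eta_N$ of the empirical ones.
>
> **Step 2.** Return a minimizer $\hat p$ of $\sup_{\mu\in\mathcal C}\ell_\mu(p)$, and the minimum value $\hat U$. If $\mathcal C$ is empty, return any price and $\hat U=\overline py$.

The algorithm does not use $b$, $F$ or $\Lambda$. For each pair of prices, the largest revenue difference over $\mathcal C$ is a linear program over measures.

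### 4.2. Upper and Lower Bounds

**Theorem 2 (Upper bound).** *Algorithm 1 is $\delta$-valid. If Assumption 1 holds and $z^*<\Lambda(x^*)$, then*
$$\mathbb P_{\mu_0}\Big[\hat U\le C\sqrt{\log(2K/\delta)/N}\Big]\ge1-\delta.$$

**Theorem 3 (Lower bound).** *Suppose Assumption 1 holds and $p^*\notin\{p_1,\dots,p_K\}$. There are $c,\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $0<\delta<1/6$, any $\delta$-valid procedure with $\mathbb P_{\mu_0}[\hat U\le\varepsilon]\ge1-\delta$ requires*
$$N\ge c\,\varepsilon^{-2}\log\frac1{6\delta}.$$

For a fixed instance covered by both theorems and $\delta\le1/12$, the bounds match up to constants. The exponent comes from slope fluctuations of size $h$. They can move the optimal price by order $h$, and so cost order $h^2$, while changing the sales densities by only $O(h^2)$. Ruling them out takes order $h^{-4}$ samples.

## 5. A Lower Bound for Curved Demand

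Now let $d=1$ and $\mathcal X=[\underline p,\overline p]$. For $0\le\kappa\le2\underline b/\overline p$, call a curve $D$ admissible if it is a polynomial of degree at most two and, on $\mathcal X$,
$$D\ge0,\qquad -\overline b\le D'\le-\underline b,\qquad 0\le D''\le\kappa.$$
The bound on $\kappa$ keeps revenue concave. Let $\Delta^\kappa$ be the minimax loss over distributions on these curves that reproduce the sales of $\mu_0$. Thus $\Delta^0=\Delta$.

Fix $\overline\lambda\in(\underline\xi,\overline\xi)$. The retailer may choose any $K$ pairs with $\lambda_i\le\overline\lambda$, so each pair sells out with probability at least $1-F(\overline\lambda)$. Her data must serve every inventory level in a compact interval $Y\subset(0,\infty)$. Define
$$\Delta^\kappa_K=\inf_{(p_i,y_i)_{i\le K}}\ \sup_{y\in Y}\ \Delta^\kappa.$$

**Theorem 4 (Number of prices).** *Suppose Assumption 1(i) holds. Suppose also that, on $Y$, the optimal price $p^*(y)$ is interior, is not constant, and satisfies $y+bp^*(y)<\overline\lambda$.*

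(i) *If $\kappa>0$, there are $c,C>0$, independent of $K$, such that*
$$cK^{-2}\le\Delta_K^\kappa\le CK^{-2}\qquad\text{for all }K\ge1.$$

(ii) *Without curvature, three prices suffice: $\Delta_3^0=0$.*

(iii) *If $\mathbb E[\xi^2]<\infty$ and demand is observed without censoring at three distinct prices, then $\Delta^\kappa=0$.*

For instance, the hypotheses hold for $D^0$ in Example 1, with $Y=[40,50]$ and any $\overline\lambda\in[108,120)$. The stock-out probability can therefore be arbitrarily small, although $c$ depends on it and on $\kappa$.

The upper bound in (i) uses only the concavity of revenue and its values on a grid. So, up to constants, knowing that every daily curve is almost a line gives no advantage over grid search.

The lower bound starts from parabolas whose lowest points are spread evenly along the price axis. Below $\overline\lambda$, this family has the same marginal at every feasible price, so it can replace flat curves without changing the sales. It also leaves room for a ghost that $K$ prices cannot detect.

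## 6. Conclusion and Future Research

Under Assumption 1, constant sensitivity need not be assumed when daily demand is linear and $z^*\le\Lambda(x^*)$: the sales imply it on the days that determine the optimal price. The cost is that the boundary is governed by the third-largest censoring level. With any amount of convexity, no fixed number of censored prices removes the loss over a range of inventory levels as in Theorem 4.

Several questions remain. We have not determined the certification rate when $z^*=\Lambda(x^*)$ or when $p^*$ is a historical price. Our constructions use a density, so discrete demand may behave differently. It would also be useful to know how the constants in Theorem 4 depend on the curvature and the stock-out probability.

## Appendix A. Preliminaries

### A.1. Properties of the Revenue

A prime denotes differentiation in price. For each admissible curve, $\min\{pD,py\}$ is concave in $p$. Hence $R_\mu$ is concave, with left derivative
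$$\mathbb E_\mu\big[\min\{D,y\}+pD'\,\mathbb 1\{D<y\}\big].$$
At $p^*$, this equals $y+\int\chi\,d\mu$, where
$$\chi(L)=\big(L(x^*)-z^*+p^*(L'(x^*)-b_1)\big)\,\mathbb 1\{L(x^*)<z^*\}.$$
The derivative is two-sided if $\mu\{L(x^*)=z^*\}=0$. The function $\chi$ is bounded, and is strictly negative when $L(x^*)<z^*$. Since $p^*$ is interior,
$$\int\chi\,d\mu_0=-y,\tag{A.1}$$
and in particular $z^*>\underline\xi$. We use three further facts.

**(R1) Strong concavity.** Suppose the curves are affine and $\mu\{L(x^*)<z^*-c_1\}\ge c_2$, with $c_1,c_2>0$. These curves do not sell out at prices within $c_1/\overline b$ of $p^*$. With $s=y+\int\chi\,d\mu$, such prices satisfy
$$R_\mu(p)\le R_\mu(p^*)+s(p-p^*)-c_2\underline b\,(p-p^*)^2.$$
By concavity, $\ell_\mu(p^*)\le s^2/(4c_2\underline b)$ whenever $|s|\le c_1c_2\underline b/\overline b$. Taking $\mu=\mu_0$ also shows that $p^*$ is the unique maximizer of $R_{\mu_0}$.

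**(R2) Smoothness.** If the marginals of $\mu$ at all $x(p)$ have densities bounded by a constant, then $R_\mu'$ is Lipschitz. The Lipschitz constant depends only on that bound and the model constants. Indeed, $\mathbb 1\{D<y\}$ can differ at $p$ and $p'$ only if $|D(x(p))-y|\le\overline b|p-p'|$.

**(R3) Separation.** Suppose concave revenues $R_\pm$ have $M$-Lipschitz derivatives, $R_+'(p^*)\ge s>0$, $R_-'(p^*)\le-s$, and the prices $p^*\pm s/M$ are feasible. Then every price loses at least $s^2/(2M)$ under one of them. For $p\le p^*$, this follows from
$$R_+(p)\le R_+(p^*)\le R_+(p^*+s/M)-s^2/(2M).$$
The case $p\ge p^*$ is symmetric.

### A.2. A Quantitative Ghost

**Lemma A.1.** *Let $P\ne0$ be a real homogeneous polynomial on $\mathbb R^2$ of odd degree $n\ge3$. Let $\|P\|_1$ be the integral of $|P|$ over the unit circle. There is an odd continuous function $g$, supported in the unit disc and with $|g|\le1$, such that for every unit vector $\theta$:*

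(i) *if $P(\theta)=0$, the image of $g(v)\,dv$ under $v\mapsto v\cdot\theta$ is zero;*

(ii) *$\int_{v\cdot\theta<0}v\,g(v)\,dv=0$;*

(iii) *$\big|\int_{v\cdot\theta<0}g(v)\,dv\big|\ge\pi|P(\theta)|/(48n^2\|P\|_1)$.*

*Proof.* Let
$$S(t)=\Big(\frac{\sin(t/2n)}{t/2n}\Big)^{2n},\qquad I_k=\int_0^\infty t^kS(t)\,dt.$$
Take $2n$ independent uniform points on the sphere of radius $1/(2n)$ in $\mathbb R^3$, and project their sum to the plane. The resulting distribution is supported in the unit disc and has Fourier transform $S(|\omega|)$.

Applying the operator $P(\partial)$, with a suitable sign, gives a real odd $g_0$ supported in the disc, with transform $iP(\omega)S(|\omega|)$. This transform is integrable because $n\ge3$. So $g_0$ is continuous and
$$\|g_0\|_\infty\le(2\pi)^{-2}\|P\|_1I_{n+1}.$$
Set $g=g_0/\|g_0\|_\infty$.

The projection of $g_0$ in direction $\theta$ has transform $iP(\theta)t^nS(t)$, which proves (i). The first moments of $g_0$ vanish because $n\ge3$. Since $v\,g(v)$ is even, (ii) follows.

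The antiderivative of the projection has transform $P(\theta)t^{n-1}S(t)$. Fourier inversion at zero gives
$$\int_{v\cdot\theta<0}g_0=P(\theta)I_{n-1}/\pi.$$
For (iii), it remains to show $I_{n+1}\le192n^2I_{n-1}$. With $H(u)=(\sin^2u/u)^n$,
$$\frac{I_{n+1}}{I_{n-1}}=4n^2\,\frac{\int_0^\infty uH(u)\,du}{\int_0^\infty u^{-1}H(u)\,du}.$$
The part of the numerator over $[0,4]$ is at most 16 times the denominator. The rest is at most $16\cdot4^{-n}$. The denominator is at least $4^{-n}/2$, since $\sin^2u/u\ge1/4$ on $[1,2]$. The fraction is therefore at most 48. ∎

## Appendix B. Proofs for Section 3

### B.1. Proof of Lemma 1

By the definition of $\lambda^\dagger$, there are $r>0$ and an index $j$ with $\lambda_j\ge\lambda^\dagger$ such that the closed ball of radius $2r$ around $x_j$ lies in the hull of $\{x_k:\lambda_k\ge\lambda^\dagger\}$.

Let $A=\{k:\lambda_k\ge\tilde\lambda_i\}$. The point $x_j$ is interior to the hull of $\{x_k:k\in A\}$. So $x_j=\sum_{k\in A}\alpha_kx_k$, with strictly positive weights that sum to one. For $z\le\tilde\lambda_i$, define
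$$\phi(L)=\sum_{k\in A}\alpha_k\big(z-L(x_k)\big)^+-\big(z-L(x_j)\big)^+.$$
Jensen's inequality gives $\phi\ge0$.

Admissible curves are bounded below by $z_0=\min_{x\in\mathcal X}b\cdot x$. For each $k\in A$, including $k=j$,
$$\int(z-L(x_k))^+d\mu=\int_{-\infty}^z\mu\{L(x_k)\le t\}\,dt$$
is within $(\lambda-z_0)\eta$ of $\int_{-\infty}^zF(t)\,dt$. Hence $\int\phi\,d\mu\le C\eta$.

Suppose $|\sigma|\ge h$ and $z-2rh\le m_i(L)\le z-rh$. The ball around $x_j$ gives $L(x_j)\ge m_i(L)+2r|\sigma|\ge z$. Therefore $\phi(L)\ge rh\min_k\alpha_k$, and this event has probability at most $C\eta/h$.

Finally, $I$ is covered by at most $1+|I|/(rh)$ intervals $[z-2rh,z-rh]$ with $z\le\tilde\lambda_i$. ∎

### B.2. Proof of Proposition 1

Apply Lemma 1 with $\eta=0$, and let $h\downarrow0$. Almost every curve with $L(x_i)<\tilde\lambda_i$ for some $i$ is flat, and so has height below $\lambda^\dagger$.

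Choose $k$ with $\lambda_k=\lambda$. Up to a null set, these curves are exactly those with $L(x_k)<\lambda^\dagger$. Their heights therefore follow $F$ on $(-\infty,\lambda^\dagger)$. All other curves are feasible in (1), and so lie on or above $\Lambda$. ∎

### B.3. Repairing the Marginals

Let $V=\{i:\lambda_i>\lambda^\dagger\}$. Each $x_k$ with $k\in V$ is a vertex of the hull of $\{x_i:i\in V\}$. Otherwise, by Carathéodory's theorem, it would be a strictly positive convex combination of other, affinely independent points of this set. General position forces there to be $d+1$ of them. Then $x_k$ would be interior to the hull, contradicting the maximality of $\lambda^\dagger$.

For each $k\in V$, there is consequently a nonempty open cone of vectors $n_k$ such that
$$e_k(x)=n_k\cdot(x-x_k)\quad\text{satisfies}\quad e_k(x_i)>0\ \text{ for all }i\in V\setminus\{k\}.\tag{B.1}$$

**Lemma B.1.** *Let $\nu_0$ be a finite signed measure on admissible curves, and let $a>\max\{\lambda^\dagger,z^*\}$. Suppose that:*

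(a) *the negative part of $\nu_0$ is at most a multiple of $\mu_0$, and $|\nu_0|\{L(x^*)=z^*\}=0$;*

(b) *for $i\notin V$, its marginal at $x_i$ vanishes below $\lambda_i$;*

(c) *for $i\in V$, its marginal at $x_i$ has a bounded density $q_i\ge0$ that vanishes below $a$.*

*If $\int\chi\,d\nu_0\ne0$, then $\Delta>0$.*

*Proof.* Choose functions $e_k$ as in (B.1). Scale them down so that, for all $u\ge a$, the curve $u+e_k$ is admissible and exceeds $\max\{\lambda^\dagger,z^*\}$ on $\mathcal X$. This is possible because $b$ is interior to $B$ and $z^*>\underline\xi$.

Let $w$ and $w_i$, for $i\in V$, vanish outside $[a,\lambda)$. On that interval, define
$$s_i(u)=q_i(u)+\sum_{k\in V\setminus\{i\}}w_k\big(u-e_k(x_i)\big),\qquad w(u)=\max_{i\in V}s_i(u),\qquad w_i(u)=w(u)-s_i(u).$$
The delays $e_k(x_i)$ are positive and finite in number. The recursion therefore defines bounded nonnegative functions in finitely many steps. If $V$ is empty, so is $[a,\lambda)$.

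Write $[L]$ for the unit mass at $L$. Let $\pi_0$ be the uniform distribution on a compact subinterval of $(\max\{\lambda,z^*\},\overline\xi)$. Define
$$\nu=\nu_0+\sum_{k\in V}\int[u+e_k]\,w_k(u)\,du-\int[u]\,w(u)\,du-\gamma\pi_0,$$
where the real number $\gamma$ makes the total mass zero.

For $i\in V$, the marginal of $\nu$ at $x_i$ vanishes below $\min\{a,\lambda\}$, and has density $s_i+w_i-w=0$ on $[a,\lambda)$. For $i\notin V$, it vanishes below $\lambda_i$, by (b) and because all the added terms lie above $\lambda^\dagger$.

The negative part of $\nu$ is at most a multiple of $\mu_0$, since $f$ is bounded away from zero on compact subsets of $(\underline\xi,\overline\xi)$. Thus $\mu=\mu_0+t\nu$ belongs to $\mathcal F$ for small $t>0$.

The added terms lie above $z^*$, so $\chi$ vanishes on them. By (A.1),
$$R_\mu'(p^*)=t\int\chi\,d\nu_0\ne0.$$
The unique optimal price under $\mu_0$ is therefore not optimal under $\mu$. The continuous function $\max\{\ell_{\mu_0},\ell_\mu\}$ is positive on $[\underline p,\overline p]$, so $\Delta>0$. ∎

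### B.4. Proof of Theorem 1

**Sufficiency.** Suppose $z^*\le\Lambda(x^*)$. Define the concave, differentiable function
$$\overline R(p)=p\,\mathbb E_{\mu_0}\big[\min\{D(x(p)),y\}\,\mathbb 1\{\xi<\lambda^\dagger\}\big]+py\big(1-F(\lambda^\dagger)\big).$$
By Proposition 1, every $\mu\in\mathcal F$ satisfies $R_\mu\le\overline R$, with equality at $p^*$. Taking $\mu=\mu_0$ gives $\overline R'(p^*)=R_{\mu_0}'(p^*)=0$. So $p^*$ maximizes $\overline R$, and hence maximizes every $R_\mu$.

**Necessity.** Suppose $z^*>\Lambda(x^*)$. We construct a measure $\nu_0$ for Lemma B.1.

*Case 1: $z^*\le\lambda^\dagger$.* Let $L_0$ attain the minimum in (1) at $x^*$. Choose $t_0>0$ with $L_0(x^*)+2t_0<z^*$, and set
$$\nu_0=\int_{t_0}^{2t_0}[L_0+t]\,dt.$$
Conditions (a)–(c) hold with $a=\lambda^\dagger+t_0$. Moreover, $\chi<0$ on the support of $\nu_0$.

*Case 2: $z^*>\lambda^\dagger$.* Choose the functions in (B.1) so that $n_{k,1}\ne0$, and so that $e_k(x^*)\ne0$ unless $x^*=x_k$. The cones are open, so this is possible. Scale the functions so that, for $u$ near $z^*$, each $u+e_k$ is admissible and exceeds $\lambda^\dagger$ on $\mathcal X$. Let $d_0>0$ be a lower bound on $e_k(x_i)$ over distinct $i,k\in V$.

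Consider
$$\Xi(u)=\sum_{k\in V}\chi(u+e_k)-\chi(u).$$
Near $z^*$, this function is affine on each side of $z^*$. Its left limit minus its right limit is $p^*n_{k,1}$ if $x^*=x_k$ for some $k\in V$, and $p^*b_1$ otherwise. The jump is nonzero in both cases. So there are compact intervals $U$, contained in any given neighborhood of $z^*$, with $\int_U\Xi\ne0$.

Take such a $U$ close to $z^*$, and within $d_0/2$ of it. Set
$$\nu_0=\int_U\Big(\sum_{k\in V}[u+e_k]-[u]\Big)du.$$
Conditions (a) and (b) hold, and $\int\chi\,d\nu_0=\int_U\Xi\ne0$. At $x_i$ with $i\in V$, the marginal of $[u+e_i]$ cancels that of $[u]$. What remains is a bounded nonnegative density that vanishes below $a=z^*+d_0/2$. This verifies (c). ∎

Corollary 1 follows because $\lambda^\dagger=-\infty$ in parts (i) and (iii), and $\Lambda(p^*)=\lambda^\dagger$ in part (ii).

## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 2

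An empirical c.d.f. of $N$ samples has uniform error above $\eta$ with probability at most $2e^{-2N\eta^2}$ (Massart 1990). So the true distribution lies in $\mathcal C$ with probability at least $1-\delta$, which proves validity.

Under $\mu_0$, the same event gives $\mathcal C\subset\mathcal F_{2\eta_N}$. It is therefore enough to prove
$$\ell_\mu(p^*)\le C\eta\qquad\text{for all }\mu\in\mathcal F_\eta.\tag{C.1}$$
Losses are bounded, so we may assume that $\eta>0$ is small.

**Step 1: comparison with an observed point.** Let $a=(\Lambda(x^*)-z^*)/2$ and
$$T=\{L:\ m_i(L)\le\tilde\lambda_i-a\text{ for some }i\}.$$
Fix $k$ with $\lambda_k=\lambda$. If $L\notin T$, then $L+a$ is feasible in (1). Hence $L(x^*)\ge\Lambda(x^*)-a>z^*$ and $L(x_k)\ge\lambda^\dagger-a>z^*$.

Let $\chi_0(L)$ be the value of $\chi$ at the flat curve of height $L(x_k)$. It is a bounded monotone function of $L(x_k)$ that vanishes from $z^*$ onward, and $z^*<\lambda_k$. By (A.1),
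$$\Big|y+\int\chi_0\,d\mu\Big|\le C\eta.$$

Let $\rho$ be the diameter of $\mathcal X$, and let $E=\{|L(x_k)-z^*|\le\rho|\sigma|\}$. The indicators in $\chi$ and $\chi_0$ agree outside $E$, and both vanish outside $T$. Therefore
$$|\chi-\chi_0|\le C|\sigma|\,\mathbb 1_T+C\,\mathbb 1_{T\cap E}.\tag{C.2}$$

**Step 2: the two error terms.** Put $h_0=a/r$. Since the $m_i$ are bounded below, Lemma 1 gives
$$\mu(T\cap\{|\sigma|\ge h\})\le C\eta/h^2\qquad\text{for }0<h\le h_0.\tag{C.3}$$
As $\sigma$ is bounded, integrating this tail bound from $\sqrt\eta$ yields $\int_T|\sigma|\,d\mu\le C\sqrt\eta$.

Next, split $T\cap E$ according to the size of $\sigma$.

- If $|\sigma|<\sqrt\eta$, then $|L(x_k)-z^*|\le\rho\sqrt\eta$. This has probability at most $C\sqrt\eta$, because $f$ is bounded and $\mu\in\mathcal F_\eta$.
- If $h\le|\sigma|<2h$ with $h\le h_0$, then every $m_i(L)$ is within $4\rho h$ of $z^*$. Lemma 1 bounds the probability of this part of $T\cap E$ by $C\eta/h$. Summing over $h=\sqrt\eta,2\sqrt\eta,4\sqrt\eta,\dots$ gives $C\sqrt\eta$.
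- The part with $|\sigma|\ge h_0$ has probability at most $C\eta$, by (C.3).

Together with Step 1, these estimates give $|y+\int\chi\,d\mu|\le C\sqrt\eta$.

**Step 3: from the derivative to the loss.** Fix $c_1\in(0,\rho h_0]$ with $F(z^*-2c_1)>0$. By (C.3),
$$\mu\{L(x^*)<z^*-c_1\}\ge\mu\{L(x_k)\le z^*-2c_1\}-\mu(T\cap\{|\sigma|\ge c_1/\rho\})\ge F(z^*-2c_1)-C\eta.$$
For small $\eta$, (R1) now gives (C.1). ∎

### C.2. Proof of Theorem 3

**Step 1: small slope fluctuations.** Choose a smooth $w$, compactly supported in $(\underline\xi,\overline\xi)$, with $0\le w\le f/2$ and $w=c_0>0$ near $z^*$. For $v\in\mathbb R^2$, let
$$L_v(x)=z^*+v_1+v_2(p-p^*),$$
where $p$ is the price coordinate of $x$.

Obtain $\mu_1$ from $\mu_0$ by removing flat curves with density $w$, and adding curves $L_v$ with density
$$\frac{1}{2h}\,w(z^*+v_1)\,\mathbb 1\{|v_2|\le h\}.$$
For small $h$, the added curves are admissible. The marginal of $\mu_1$ at $x$ has density
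$$f(z)+\frac1{2h}\int_{-h}^h\big[w(z-t(p-p^*))-w(z)\big]\,dt=f(z)+O(h^2).$$
The error is supported in a fixed compact set on which $f$ is bounded away from zero. The chi-square divergence from $F$ is thus $O(h^4)$, and so is the Kullback–Leibler divergence.

Censoring cannot increase divergence. The distributions $\mathbb P_1$ and $\mathbb P_0$ of the full dataset under $\mu_1$ and $\mu_0$ therefore satisfy
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le CNh^4.$$
Symmetry in $v_2$ also gives $R_{\mu_1}'(p^*)=0$.

**Step 2: adding a ghost.** Fix an odd $n\ge\max\{K,3\}$, and apply Lemma A.1 to
$$P(\omega)=\omega_1^{n-K}\prod_{i=1}^K\big(\omega_2-(p_i-p^*)\omega_1\big).$$
By hypothesis, $P(1,0)\ne0$. For small $h$,
$$\mu_\pm=\mu_1\pm\frac{c_0}{2h}\,g(v/h)\,dv$$
are probability measures bounded by $2\mu_1$. By Lemma A.1(i), both generate $\mathbb P_1$.

We have $\chi(L_v)=(v_1+p^*v_2-p^*b_1)\mathbb 1\{v_1<0\}$. Lemma A.1(ii) gives
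$$R_{\mu_\pm}'(p^*)=\mp\frac{p^*b_1c_0h}{2}\int_{v_1<0}g(v)\,dv,$$
and the integral is nonzero by (iii). By (R2) and (R3), every price loses at least $ch^2$ under $\mu_+$ or $\mu_-$. Choose $h$ so that $ch^2=2\varepsilon$.

**Step 3: testing.** Whenever $\hat U\le\varepsilon$, the certificate is false for one of $\mu_\pm$. Validity therefore implies $\mathbb P_1[\hat U\le\varepsilon]\le2\delta$.

The Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6) states that $\mathbb P_0(A)+\mathbb P_1(A^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P_1\|\mathbb P_0))$ for every event $A$. Taking $A=\{\hat U>\varepsilon\}$ gives $3\delta\ge\frac12\exp(-CN\varepsilon^2)$. ∎

## Appendix D. Proof of Theorem 4

Constants in this appendix do not depend on $K$, the design or $y\in Y$.

The optimal price $p^*(y)$ is unique by (R1), and hence continuous in $y$. Its range is a compact subset of $(\underline p,\overline p)$ that contains an interval $[p_0-\rho,p_0+\rho]$ with $\rho>0$. The levels $y+bp^*(y)$ lie in the interior of a fixed interval $[z_1,z_2]\subset(\underline\xi,\overline\lambda)$.

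### D.1. Lower Bound in Part (i)

**Step 1: parabolas that no price detects.** For $\tau>0$, let $A=\sqrt{(\overline\lambda-z_1)/\tau}$. Consider the normalized curves
$$L(p)=t+\tau(p-a)^2,\qquad t\in[z_1,z_2],\quad a\in[\underline p-A,\overline p+A].$$
On $\mathcal X$, their slopes are at most $2\tau(A+\overline p-\underline p)$ in absolute value. This tends to zero with $\tau$, so we can fix $\tau$ for which all of them are admissible.

Let $\nu$ be Lebesgue measure in $(t,a)$. For every feasible $p$ and every $z\le\overline\lambda$,
$$\nu\{L(p)\le z\}=\int_{z_1}^{z_2}2\sqrt{(z-t)^+/\tau}\,dt.$$
This does not depend on $p$. It has a bounded density $w$ on $[z_1,\overline\lambda]$, and we set $w=0$ elsewhere.

Let $\pi_0$ be uniform on a compact subinterval of $(\overline\lambda,\overline\xi)$. Choose $\gamma$ so that $\nu-w-\gamma\pi_0$ has total mass zero. For a small fixed $c_1>0$,
$$\mu_1=\mu_0+c_1(\nu-w-\gamma\pi_0)$$
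is a probability measure. At every feasible price, its marginal agrees with $F$ below $\overline\lambda$ and has a uniformly bounded density. Hence $\mu_1$ reproduces the sales for every permitted design. Also, $R_{\mu_1}=R_{\mu_0}$ near $p^*(y)$ for every $y\in Y$.

**Step 2: choosing the inventory level.** Fix any $K$ prices, and let $Q(p)=\prod_i(p-p_i)$. Chebyshev's growth bound for polynomials (Rivlin 1990) gives, for $t=|p-p_0|\ge\rho$,
$$|Q(p)|\le(4t/\rho)^K\max_{|p'-p_0|\le\rho/2}|Q(p')|.$$
The ratio of $\log(4t/\rho)$ to $\log\frac{1+t^2}{1+\rho^2/4}$ is bounded on $[\rho,\infty)$. So there is an odd $m$, with $K<m\le CK$, such that
$$|Q(p)|\,\big(1+(p-p_0)^2\big)^{-m/2}$$
attains its maximum over $\mathbb R$ at a point of $[p_0-\rho,p_0+\rho]$. Choose $y\in Y$ whose optimal price $p^*$ is this point.

Let $\theta$ be the unit vector in direction $(1,p^*-p_0)$. By our choice, the polynomial
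$$P_0(\omega)=\omega_1^{m-K}\prod_{i=1}^K\big(\omega_2-(p_i-p_0)\omega_1\big)$$
attains its largest modulus on the unit circle at $\theta$.

Let $\varphi$ be the angle measured from $\theta$. The Fejér kernel $\big(\sin(m\varphi)/(m\sin\varphi)\big)^2$ is the restriction to the circle of a homogeneous polynomial of degree $2m-2$. It equals one at $\theta$ and has integral $2\pi/m$. Multiplying $P_0$ by this polynomial gives $P$, of odd degree $n=3m-2$, with
$$\|P\|_1\le2\pi|P(\theta)|/m.$$
Lemma A.1 then provides $g$ with
$$\Big|\int_{v\cdot\theta<0}g\Big|\ge\frac{m}{96n^2}\ge\frac cK.\tag{D.1}$$

**Step 3: moving the optimal price.** Reparametrize the parabolas of Step 1 as
$$L_v(p)=z^*+\tau(p-p^*)^2+v_1+v_2(p-p_0).$$
The original parameters are
$$a=p^*-\frac{v_2}{2\tau},\qquad t=z^*+v_1+v_2(p^*-p_0)-\frac{v_2^2}{4\tau}.$$
This change of variables has Jacobian $1/(2\tau)$ in absolute value. Hence $\mu_1$ has constant density $c_2=c_1/(2\tau)$ on a disc $|v|\le r_0$, where $r_0>0$ does not depend on $y$. Set
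$$\mu_\pm=\mu_1\pm c_2\,g(v/r_0)\,dv.$$
These are probability measures bounded by $2\mu_1$. Since $P(1,p_i-p_0)=0$ for every $i$, both reproduce the sales.

The function $\chi(L_v)$ equals $\mathbb 1\{v\cdot\theta<0\}$ times the sum of $-p^*b$ and a linear function of $v$. Lemma A.1(ii) gives
$$R_{\mu_\pm}'(p^*)=\mp p^*b\,c_2r_0^2\int_{v\cdot\theta<0}g.$$
By (D.1), (R2) and (R3), every price loses at least $cK^{-2}$ under one of $\mu_\pm$. ∎

### D.2. Upper Bound in Part (i)

Losses are bounded, so it suffices to treat large $K$. Use equally spaced prices with spacing $h=(\overline p-\underline p)/(K-1)$, and set every $\lambda_i=\overline\lambda$.

Let $p_j$ maximize $R_{\mu_0}$ on the grid. The prices $p_{j-1},p_j,p_{j+1}$ are within $2h$ of $p^*(y)$. For large $K$, their historical inventories are therefore at least $y$. Every $\mu$ that reproduces the sales has $R_\mu=R_{\mu_0}$ at these three prices. By (R2) applied to $\mu_0$,
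$$0\le R_\mu(p_j)-R_\mu(p_{j\pm1})\le Ch^2.$$
Concavity now gives $\ell_\mu(p_j)\le Ch^2$. ∎

### D.3. Parts (ii) and (iii)

For (ii), use the two extreme prices and their midpoint, each with $\lambda_i=\overline\lambda$. Then $\Lambda\equiv\overline\lambda$, and Theorem 1 applies.

For (iii), write $L(p)=u+\sigma p+\tau p^2$, where $\sigma$ and $\tau\ge0$ are bounded. The polynomial $\mathbb E[L(p)]$ takes the same value at three prices, so it is constant. Thus $\mathbb E[\tau]=0$, and $\tau=0$ almost surely. Then $\mathbb E[L(p)^2]$ is also a polynomial of degree at most two with three equal values, so $\mathbb E[\sigma^2]=0$. The only distribution that reproduces the data is $\mu_0$. ∎
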